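# A Universal $\mathbb F_2$-Sketch for Decomposable Multigraph Parameters, Nearly Optimal Above Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear sketches over $\mathbb F_2$ for graphs in which each vertex pair has two edge slots and is an edge when at least one slot is on. To every graph parameter $f$ we attach a combinatorial quantity $\kappa_f(n)$. It measures how well connected a bipartite subgraph must be before adding edges across it stops changing $f$.

One sketch, which depends on $f$ only through this number, computes $f$ with $O(n\kappa_f(n)\log^9 n)$ bits. Conversely, suppose that $f$ adds over disjoint unions, or is hereditary and takes the maximum over them. Then every $k$-bit sketch or one-pass XOR streaming algorithm for $f$ on $8n$ vertices satisfies $k+n=\Omega(n\kappa_f(n)/\log^5 n)$. The two bounds thus agree up to polylogarithmic factors, and constant-factor padding, throughout the range from $n$ to $n^2$.

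The upper bound rests on a second result. For any subset of $M$ fixed vectors over a finite field of characteristic two, $O(\log^6 M)$ random subsums determine a basis contained in that subset. Our decoders use exhaustive search.

## 1 Introduction

**$\mathbb F_2$-sketching.** A $k$-bit sketch of a binary vector $z$ is a list of $k$ parities, drawn from a distribution that does not depend on $z$. The decoder knows the random choices and must be correct with probability $2/3$ on every input. Its time and space are unrestricted.

**Sketching graphs.** Give each pair of vertices in $[n]$ two bits of $z$, called its *slots*. The graph $G(z)$ consists of the pairs with at least one slot equal to 1. It is the support of a multigraph with multiplicities at most two. A *graph parameter* is an isomorphism-invariant function $f$ on graphs. We write $R^{lin}(f,n)$ for the least size of a sketch computing $f(G(z))$.

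> **Question.** Given $f$, what is $R^{lin}(f,n)$, and which sketch attains it?

**Motivation: streaming and distributed computing.** In an XOR stream each update flips one bit of $z$. A sketch can be maintained under such updates, and sketches held by different machines can be added. We do not count random bits as space.

Kannan, Mossel, Sanyal and Yaroslavtsev [KMSY18] began the systematic study of this model. Yaroslavtsev's presentation of that work observes that nearly all known dynamic graph algorithms come from one primitive, $L_0$-sampling. Streaming algorithms for long streams can be replaced by linear sketches [LNW14, HLY19], but these reductions identify neither the best sketch nor its size. We identify both for a large class of parameters.

### 1.1 Our results

**Definition 1.1.** A bipartite graph $H$ with more than $2K$ vertices is *$K$-solid* if every partition $V(H)=A\sqcup Z\sqcup B$ with $|Z|\le K$ satisfies
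$$e(A,B)\ \ge\ K\min\{|A|,|B|,K\}.$$
A *chord* of $H$ is a pair of vertices on opposite sides. A function $f$ on graphs is *$K$-stable* if $f(G+st)=f(G)$ whenever $st$ is a chord of a $K$-solid subgraph of $G$. Let $\kappa_f(n)$ be the least integer $K\ge1$ for which $f$ is $K$-stable on $n$-vertex graphs.

A $K$-solid graph is $(K+1)$-connected. Taking $A$ to be a single vertex shows that its minimum degree is at least $2K$. Always $\kappa_f(n)\le n$.

**Theorem 1.2 (Universal sketch).** For $1\le K\le n$ there is a sketch of $O(nK\log^9n)$ bits with the following guarantee. With probability at least $1-1/n$, its decoder outputs a subgraph $G'\subseteq G(z)$ such that $f(G')=f(G(z))$ for every $K$-stable $f$. In particular,
$$R^{lin}(f,n)=O(n\kappa_f(n)\log^9n).$$

Call a graph parameter *decomposable* if one of the following holds.

- It takes values in an abelian group, and $f(G_1\sqcup G_2)=f(G_1)+f(G_2)$.
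- It takes values in a linearly ordered set, $f(G_1\sqcup G_2)=\max\{f(G_1),f(G_2)\}$, and $f$ does not increase on passing to an induced subgraph.

The first class contains matching number, maximum cut, and the number of components with any given property. The second contains chromatic number, treewidth, and every hereditary property closed under disjoint union.

**Theorem 1.3 (Hardness).** Let $f$ be decomposable. If a $k$-bit sketch computes $f$ on $8n$ vertices, then
$$k+n=\Omega\big(n\kappa_f(n)/\log^5n\big).$$
The same holds for $k$-bit one-pass algorithms that are correct on XOR streams of length up to $Cn^4$. Here $C$ and the implied constant are absolute.

**Corollary 1.4.** For decomposable $f$, the universal sketch computes $f$ on $n$ vertices with $O(\log^{14}n)\cdot(R^{lin}(f,8n)+n)$ bits. If $\kappa_f(n)=n^{\alpha+o(1)}$ with $\alpha>0$, the sketching and one-pass XOR streaming complexities of $f$ are both $n^{1+\alpha+o(1)}$.

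For sizes not divisible by 8, the corollary uses padding by isolated vertices.

The universal sketch is built from a statement about arbitrary vectors.

**Theorem 1.5 (Bases).** Let $\mathbb F$ be a finite field of characteristic two, and fix $a_1,\dots,a_M\in\mathbb F^k$ with $M\ge2$. There is a distribution over lists of $O(\log^6M)$ sets $P\subseteq[M]$ with the following property. For every $z\in\{0,1\}^M$, with probability at least $1-M^{-2}$, the sums $\sum_{e\in P}z_ea_e$ determine a subset of $\operatorname{supp}z$ that indexes a basis of $\operatorname{span}\{a_e:z_e=1\}$.

The direct approach stores about $k$ random subsums, or $k^2$ field elements. Theorem 1.5 stores $O(k\log^6M)$.

### 1.2 Frequently asked questions

**Why two slots?** With one slot, the parity of the number of edges is decomposable and has a one-bit sketch, although every new edge changes it. So Theorem 1.3 needs the second slot. Theorem 1.2 holds with one slot as well.

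**Why decomposable parameters?** A parameter that is constant on graphs with more than $n$ edges can be computed by sparse recovery in $O(n\log n)$ bits. It can still have $\kappa_f(n)=\Omega(\sqrt n)$. Some assumption is therefore necessary.

**What about signed updates?** Theorem 1.2 applies to insertion–deletion streams on simple graphs, by reading each update as a flip. We claim no lower bound for signed streams.

**Why not use vertex connectivity in Definition 1.1?** It can be wrong by a square. Section 6 gives an example.

### 1.3 Previous work and techniques

Graph sketching began with the spanning forest sketch of Ahn, Guha and McGregor [AGM12]. Nearly tight bounds are known for individual problems, including matching [AKLY16], vertex connectivity [AS23] and weighted spectral sparsification [CKL22, CCY26]. Hiding an edge in a randomly relabelled graph, as we do, is a method used in [AKLY16, CKL22, CCY26]. For families of problems there are algorithmic meta-theorems [LMP+24] and dichotomies for subgraph finding [STTW26].

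Sketches for matroid rank were studied in [YZ19]. Extensions of graph sketches are known for hypergraph cuts [KPS24], and for rows from a fixed real dictionary with a dependence on the condition number [KLMMS14]. Theorem 1.5 assumes nothing about the vectors beyond their field.

Our sketch recovers a basis in the bipartite rigidity matroid of Kalai, Nevo and Novik [KNN16]. High connectivity forces rigidity in many matroids [Vil25, Gar24, GJJV25]. Krivelevich, Lew and Michaeli [KLM23] obtain rigidity from vertex partitions by specializing generic coordinates. Our lower bound needs such a theorem for an arbitrary sketch, which has no generic coordinates. We replace specialization by a regularization lemma and a cloning argument.

Four auxiliary steps adapt known ideas. These are the sampling lemma of [KKT95], the boundary weights of [PTT16], the layering argument of [CGK14], and the nested matchings of [PRS95].

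## 2 $\mathbb F_2$-Sketching of Matroid Bases

We prove Theorem 1.5. Let $\ell=\lceil\log_2(M+1)\rceil$ and let $c$ be a large constant. We identify binary vectors with subsets of $[M]$.

For a subspace $W$, let $\operatorname{rk}_W(y)$ be the rank of $\{a_e:e\in y\}$ modulo $W$. A *$t$-extension* of $W$ is a subspace spanned by $W$ and at most $t$ of the $a_e$. There are at most $2^{\ell t}$ of them.

A *fingerprint* of $y$ of length $L$ consists of $L$ sums $\sum_{e\in P}y_ea_e$, for independent uniformly random $P\subseteq[M]$. For fixed $y$ and $W$,
$$\Pr[\text{all $L$ sums lie in }W]\le 2^{-L\operatorname{rk}_W(y)}.\tag{1}$$
To see this, fix a basis of $y$ modulo $W$ and condition on $P$ outside it.

**Lemma 2.1.** Given $W$ and an integer $t$ with $\operatorname{rk}_W(y)\le t\le M$, one can find a $2t$-extension of $W$ containing every $a_e$ with $e\in y$. This uses $\ell$ fresh fingerprints of length $2(c+1)\ell$ and fails with probability at most $\ell2^{-c\ell}$.

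*Proof.* If $t\ge1$, choose any $t$-extension $W'$ containing the first fingerprint. One exists because $\operatorname{rk}_W(y)\le t$. By (1) and a union bound, $\operatorname{rk}_{W'}(y)\le t/2$ except with probability $2^{\ell t-(c+1)\ell t}\le2^{-c\ell}$. Repeat with $W'$ and $\lfloor t/2\rfloor$. ∎

*Proof of Theorem 1.5.* The decoder works in rounds, each with fresh randomness. It keeps the span $U$ of the elements of $z$ found so far, and an integer $r\ge\operatorname{rk}_U(z)$. Initially $U=0$ and $r=M$. Consider a round with $r\ge1$, and put
$$I=(c+1)\ell,\qquad s=Ir,\qquad t=\lfloor r/(8I)\rfloor .$$

*Sampling.* Take $[M]=R_0\supseteq\dots\supseteq R_I$, where each set keeps each element of the previous one with probability $1/2$. Except with probability $2^{-c\ell}$, the set $R_I$ is empty. Let
$$y_i=z\cap R_i,\qquad r_i=\operatorname{rk}_U(y_i),\qquad W_i=U+\operatorname{span}\{a_e:e\in y_i\}.$$
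Except with probability $2^{\ell r-s}\le2^{-c\ell}$, at most $s$ elements of $y_i$ lie outside $W_{i+1}$. Indeed, a fixed $r$-extension of $U$ that misses more than $s$ of them contains all of $y_{i+1}$ with probability at most $2^{-s}$.

*Approximate recovery.* For each $i<I$, store a fingerprint of $y_i$ whose length $L$ is a large constant times $\ell^3$. A *candidate* is a pair $(W,y')$, where $W$ is an $r$-extension of $U$ and $|y'|\le s$. It is *consistent* if the fingerprint of $y_i\oplus y'$ lies in $W$. The decoder can check this by linearity.

There are $2^{O(r\ell^2)}$ candidates, and $t+1>r/(8I)$. By (1), except with probability $2^{-c\ell}$, every consistent candidate has $\operatorname{rk}_W(y_i\oplus y')\le t$.

Choose a consistent candidate with $\dim W$ minimal. The space $W_{i+1}$, together with the elements of $y_i$ outside it, is consistent. Hence $\dim(W/U)\le r_{i+1}$.

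*Exact recovery.* Store also the fingerprints of $y_i$ needed for Lemma 2.1, and apply that lemma to $y_i\oplus y'$. It gives a space $W^+\supseteq W$ with $\dim(W^+/U)\le r_{i+1}+2t$, outside which $y'$ and $y_i$ coincide. Output the elements of $y'$ outside $W^+$. They all belong to $z$, and their rank modulo $U$ is at least $r_i-r_{i+1}-2t$.

*Progress.* If $\operatorname{rk}_U(z)\ge r/2$, some level has $r_i-r_{i+1}\ge r/(2I)$, so the round gains rank at least $r/(4I)$. In either case we may replace $r$ by $\lfloor r(1-1/(4I))\rfloor$. After $O(\ell^2)$ rounds we have $r=0$, and the elements found contain a basis.

There are $O(\ell^2)$ rounds, $O(\ell)$ levels per round and $O(\ell^3)$ sums per level. The sets $P\cap R_i$ are chosen nonadaptively. The total failure probability is $O(c^2\ell^42^{-c\ell})\le M^{-2}$ for large $c$. ∎

## 3 The Universal Sketch

Let $D=\lceil100K\ln(3K)\rceil$. Give each vertex $u$ a vector $p_u\in\mathbb F^D$, and each pair $uv$ the vector
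$$a_{uv}=e_u\otimes p_v+e_v\otimes p_u\in\mathbb F^{n}\otimes\mathbb F^D,\tag{2}$$
where $e_u$ is a standard basis vector. The choice is *generic* if the coordinates of the $p_u$ are independent indeterminates over $\mathbb F_2$.

A *flex* of a graph is a family $\theta_u\in\mathbb F^D$ with $\langle\theta_u,p_v\rangle=\langle\theta_v,p_u\rangle$ on every edge. The vector $a_{st}$ lies in the span of the edges exactly when every flex satisfies this equation at $st$.

A graph is *closed* if it contains all chords of its $K$-solid subgraphs. The least closed supergraph $\overline G$ of $G$ is obtained by adding such chords one at a time. So $f(\overline G)=f(G)$ for every $K$-stable $f$.

**Lemma 3.1.** Let $G$ be a closed bipartite graph with sides $L,R$. Let $s\in L$ and $t\in R$ be nonadjacent. For generic $p$, some flex of $G$ violates $st$.

*Proof.* We use induction on the number of vertices. The case $V(G)=\{s,t\}$ is clear. Induced subgraphs of closed graphs are closed. It therefore suffices to find a nonempty set $X$ avoiding $s,t$ such that every flex of $G-X$ extends to $G$.

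Any $D$ generic vectors are independent, so a vertex of degree at most $D$ will do. Assume that all vertices other than $s,t$ have degree greater than $D$.

*Step 1: choosing $X$.* Write $d_X(v)$ for the number of neighbours of $v$ in $X$, and put
$$w(X)=\sum_{v\notin X}\min\{3K,d_X(v)\}.$$
Call $X\subseteq V(G)\setminus\{s,t\}$ *admissible* if $|X|\ge3K$ and $w(X)\le8K^2$. The set $V(G)\setminus\{s,t\}$ is admissible. Take a smallest admissible $X$.

Let $Z=\{v\notin X:d_X(v)\ge3K\}$, and let $Y$ consist of the other vertices outside $X$. Let $F$ be the set of edges between $X$ and $Y$. Then $|Z|<3K$ and $|F|\le8K^2$.

If $|X|=3K$, then $w(X)\ge3K(D-3K)>8K^2$. Hence $|X|>3K$. A vertex of $X$ meeting more than $3K$ edges of $F$ could be removed without increasing $w$, contrary to minimality. So $F$ has maximum degree at most $3K$.

*Step 2: $G[X\cup Z]$ is $K$-solid.* Suppose a partition $A_1\sqcup Z'\sqcup A_2$ violates Definition 1.1. In particular $e(A_1,A_2)<K^2$. Put $X_i=X\cap A_i$.

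Suppose that $|X_1|<3K$, so that $|A_1|<6K$. Each vertex of $X_1$ has more than $D-10K\ge K$ neighbours in $A_2$, which forces $|X_1|<K$. Each vertex of $Z\cap A_1$ then has at least $3K-|X_1|-|Z'|\ge K$ neighbours in $A_2$. Thus $e(A_1,A_2)\ge K|A_1|$, a contradiction. By symmetry, both $X_i$ have size at least $3K$.

Next we bound $w(X_1)+w(X_2)$. A vertex of $Z'$ contributes at most $6K$. Every other vertex contributes at most its share of $w(X)$ plus its number of $A_1$–$A_2$ edges. Therefore
$$w(X_1)+w(X_2)\le8K^2+6K^2+2K^2.$$
One of the $X_i$ is admissible, contradicting minimality.

Since $G$ is closed, $G[X\cup Z]$ is complete bipartite.

*Step 3: extending a flex.* Let $\theta$ be a flex of $G-X$. We seek a bilinear form $\Lambda$ such that:

- $\Lambda(p_u,\cdot)=\theta_u$ for $u\in Z\cap L$, and $\Lambda(\cdot,p_v)=\theta_v$ for $v\in Z\cap R$;
- for each $uv\in F$ with $u\in L$, the value $\Lambda(p_u,p_v)$ is the one required by the endpoint in $Y$.

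Setting $\theta_u=\Lambda(p_u,\cdot)$ on $X\cap L$ and $\theta_v=\Lambda(\cdot,p_v)$ on $X\cap R$ then extends the flex.

The first set of conditions is consistent because $G[Z]$ is complete bipartite. It leaves free a bilinear form on the quotients of $\mathbb F^D$ by the spans of $p(Z\cap L)$ and $p(Z\cap R)$. The endpoints of $F$ have generic images in these quotients. So it suffices to show that the tensors $q_u\otimes q_v$, $uv\in F$, are independent for generic vectors $q$ of dimension $D'=D-3K$. One choice with this property is enough.

Keep the right vectors generic. Let each coordinate of each left vector be 1 with probability $1/(12K)$ and 0 otherwise, independently. Let $S_i$ be the set of left vertices whose $i$th coordinate is 1. Say that $i$ *isolates* $uv$ if $u$ is the only $F$-neighbour of $v$ in $S_i$, and $S_i$ has at most $D'$ neighbours in $F$.

Given $u\in S_i$, the first requirement fails with probability at most $1/4$. The expected number of neighbours of $S_i$ is then at most $4K$, so the second also fails with probability at most $1/4$. Hence $i$ isolates $uv$ with probability at least $1/(24K)$. Since $8K^2e^{-D'/(24K)}<1$, some choice isolates every edge.

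Take a linear relation among the tensors and read off an isolating coordinate of the left factor. The at most $D'$ right vectors that remain are independent. So the coefficient of the isolated edge is zero. ∎

*Proof of Theorem 1.2.* Split $G=G(z)$ into $\lceil\log_2n\rceil$ bipartite graphs $G_i$, according to the first bit in which the names of the endpoints differ. Choose the $p_u$ uniformly over a field of characteristic two and size $\Theta(n^{10})$. By the Schwartz–Zippel lemma, each $G_i$ has its generic rank except with probability $nD/|\mathbb F|$.

Apply Theorem 1.5 to each $G_i$. Both slots of $uv$ receive the vector (2), and we pad with zero vectors to $M=n^2$. We obtain a basis $B_i\subseteq G_i$. It is generically independent and its size is the generic rank, so it is also a generic basis.

Lemma 3.1, applied to $\overline{B_i}$, gives $G_i\subseteq\overline{B_i}$. Thus $G'=\bigcup_iB_i$ satisfies $G'\subseteq G\subseteq\overline{G'}$. Hence $\overline{G'}=\overline G$, and every $K$-stable function agrees on $G'$ and $G$.

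The sketch has $O(\log n\cdot nD\cdot\log^6n\cdot\log n)=O(nK\log^9n)$ bits. ∎

In this sketch, vertex $u$ stores sums of its neighbours' vectors over geometrically subsampled slots. These are the measurements of an $L_0$-sampler with vector weights, though the decoder is different.

## 4 Solid Graphs and Vertex Systems

Fix disjoint sets of *labels* $\Omega_0,\Omega_1$, each of size $N=2n$. A *system* $\Theta$ gives each label $x$ a linear space $\Theta_x$ of $\mathbb F_2$-valued functions on the opposite label set.

A *labelled graph* is a bipartite graph in which each vertex $u$ on side $i$ has a label $\pi(u)\in\Omega_i$. A choice of functions $\theta_u\in\Theta_{\pi(u)}$ *satisfies* the pair $uv$ if
$$\theta_u(\pi(v))=\theta_v(\pi(u)).$$
It is a *section* if it satisfies every edge.

**Theorem 4.1.** There is an absolute constant $C_1$ such that the following holds. Let $d\ge1$ and suppose $\dim\Theta_x\le d$ for all $x$. Let $H$ be a $K$-solid graph on at most $n$ vertices with $K\ge C_1d\log^5n$, and let $st$ be a chord. Under a uniformly random injective labelling, with probability at least $0.99-o(1)$, every section of $H$ satisfies $st$.

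The proof has two stages. We first modify the system so that sections of random complete bipartite graphs extend to all labels. We then transfer this property to $H$ by cloning a small sample of its vertices.

Let $\sigma(J)$ be the dimension of the space of sections of $J$. Each edge is a linear constraint, so
$$\sigma(J)=\sum_u\dim\Theta_{\pi(u)}-\operatorname{rank}(\text{constraints of }J).\tag{3}$$

A *global section* is an $\Omega_0\times\Omega_1$ matrix whose row or column $x$ lies in $\Theta_x$ for every label $x$. The global sections form a space $\mathcal G$. Each restricts to a section of any labelled graph, and this restriction satisfies all chords.

A set of labels on one side *pins* if no nonzero function in any $\Theta_y$ of the other side vanishes on it. A global section whose rows or columns at a pinning set are zero is itself zero.

In this section $\ell=\lceil c\ln N\rceil$ for a large constant $c$. The symbol $\xi$ denotes any quantity bounded by $N^{O(1)}e^{-\Omega(\ell)}$, with absolute implied constants. "W.h.p." means with failure probability $\xi$. All dimensions are $N^{O(1)}$, so failures change expectations by only $\xi$. A *$p$-sample* keeps each element independently with probability $p$.

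We will use the following fact twice. If $\varepsilon(p)\le-\alpha\varepsilon'(p)+\xi$ on an interval $[p_1,p_2]$ of length at least $\alpha\ell$, then
$$\varepsilon(p_2)\le\xi+|\varepsilon(p_1)|e^{-\ell}.\tag{4}$$
This holds because $(\varepsilon(p)-\xi)e^{p/\alpha}$ is nonincreasing.

### 4.1 Sampling vertices

Let $J$ be a labelled graph on at most $2N$ vertices, possibly with random labels. Let $S$ be an independent $p$-sample of its vertices, and put
$$g(p)=\mathbb E\,\sigma(J[S]),\qquad \delta_u=\sigma(J[S-u])-\sigma(J[S+u]).$$
An edge is *essential* if its constraint is outside the span of the other constraints. Let $\beta_{uv}$ be the probability that $uv$ is essential in $J[S+u+v]$.

**Lemma 4.2.** We have $\sum_u\mathbb E\delta_u=-g'(p)$. Suppose also that $p\ge1/N$, and that w.h.p. every vertex has two disjoint sets of neighbours in $S$ whose labels pin. Then
$$\sum_{uv\in E(J)}\beta_{uv}\le-g'(p)/p+\xi .$$
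In particular $-g'(p)\ge-\xi$.

*Proof.* The identity comes from differentiating the product measure.

Let $u\in S$. By (3), the edges at $u$ have rank $\dim\Theta_{\pi(u)}+\delta_u$ modulo the constraints of $J[S-u]$. The edges to one pinning set already have rank at least $\dim\Theta_{\pi(u)}$. Each other essential edge at $u$ adds one to this rank. Using both pinning sets, we see that at most $2\delta_u$ edges at $u$ are essential.

So $J[S]$ has at most $\sum_{u\in S}\delta_u$ essential edges. Since $\delta_u$ does not depend on whether $u\in S$, taking expectations gives $p^2\sum\beta_{uv}\le-pg'(p)+\xi$. ∎

**Lemma 4.3.** Let $H$ be $K$-solid with at most $N$ vertices, and let $\tau=21\ell/K\le1$. A $\tau$-sample of $V(H)$ is w.h.p. a connected dominating set.

*Proof.* An $(\ell/K)$-sample dominates w.h.p. We add to it $10\ell$ rounds, each consisting of two independent $(1/K)$-samples. By domination, added vertices create no new components.

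Suppose the current set $T$ is disconnected, and let $Q$ be one of its components. Let $Z_0$ be the set of vertices with neighbours in both $Q$ and $T\setminus Q$. Let $A_0$ and $B_0$ be the closed neighbourhoods of $Q$ and $T\setminus Q$, with $Z_0$ removed. These three sets partition $V(H)$.

The component $Q$ merges with another if the round samples a vertex of $Z_0$ or both ends of an $A_0$–$B_0$ edge. Let $Z_1$ be the set of vertices meeting at least $K$ such edges. There are three cases.

- If $|Z_0|\ge K/2$, a merge has probability at least $1-e^{-1/2}$.
- If $|Z_1|\ge K/2$, the two samples give a merge with probability at least $(1-e^{-1/2})(1-e^{-1})>1/5$.
- Otherwise delete $Z_0\cup Z_1$. Both parts still have at least $K$ vertices, since the minimum degree is at least $2K$. By solidity at least $K^2$ edges join them, and these edges have maximum degree below $K$. The number of them inside one sample has mean $\mu\ge1$ and second moment at most $\mu^2+3\mu$. It is positive with probability at least $1/4$.

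So each round multiplies the expected number of components beyond the first by at most $0.9$. The final set is connected w.h.p., and it can be coupled inside a $\tau$-sample. ∎

### 4.2 Regularization

For $E\subseteq\Omega_0\times\Omega_1$, *erasing* $E$ means setting to zero the value at $y$ of every function in $\Theta_x$, and the value at $x$ of every function in $\Theta_y$, for all $(x,y)\in E$.

A *relaxation* of $\Theta$ is a pair $(\Theta',E)$ in which each $\Theta'_x$ contains $\Theta_x$ with $E$ erased. Erasing turns a section of $\Theta$ into a section of $\Theta'$. It preserves violations at label pairs outside $E$.

**Lemma 4.4.** Suppose $\dim\Theta_x\le d$ for all $x$, and $r=12800\,d\ell^3\le N$. There is a relaxation $(\Theta',E)$ with $|E|\le N^2/100$ and the following property. For independent uniform $r$-sets $X\subseteq\Omega_0$ and $Y\subseteq\Omega_1$, w.h.p. both sets pin $\Theta'$, and every $\Theta'$-section of the complete bipartite graph $X\times Y$ is the restriction of a global section.

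*Proof.* Put $p_0=800d\ell/N$ and $\|\Theta'\|=\sum_x\dim\Theta'_x$. Restrict the global sections of $\Theta'$ to the submatrix given by a $p_0$-sample of the labels. Let $\psi(\Theta')$ be the expected dimension of the resulting space. Then $\psi(\Theta')\le p_0\|\Theta'\|$.

Choose a relaxation minimizing
$$\Phi=4\ell p_0\|\Theta'\|+p_0^2|E|-\psi(\Theta').$$
Comparison with $(\Theta,\emptyset)$ gives $p_0^2|E|\le8\ell p_0dN$, that is, $|E|\le N^2/100$. From now on, sections, pinning and $\mathcal G$ refer to $\Theta'$.

*Step 1: samples pin.* Erasing one further pair lowers $\psi$ by at most $p_0^2$. Suppose a $j$-dimensional subspace of $\Theta'_x$, with $j\ge1$, had support of size at most $j\ell/p_0$. Erasing the corresponding pairs would change $\Phi$ by at most $-4\ell p_0j+2\ell p_0j<0$. So there is no such subspace.

Let $\phi(p)$ be the expected dimension of the subspace of $\Theta'_x$ vanishing on a $p$-sample. Then $-\phi'(p)$ is at least the expected size of the support of that subspace. Hence $-\phi'(p)\ge(\ell/p_0)\phi(p)$, and $\phi(p_0)\le Ne^{-\ell}$. By a union bound, both sides of a $p_0$-sample pin w.h.p.

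*Step 2: making sections global.* Fix a label set $S$ both of whose sides pin. Let $\Gamma$ be the space of sections of the complete bipartite graph on $S$. An extension of $\theta\in\Gamma$ to one more label $x$ is unique if it exists.

Let $\mathcal C_x\subseteq\Gamma^*$ be the annihilator of the sections that extend to $x$. Choose a linear map $\operatorname{ext}_x:\Gamma\to\Theta'_x$ that gives the extension whenever it exists. For $x\in S$, take $\mathcal C_x=0$ and $\operatorname{ext}_x\theta=\theta_x$.

Let $E_S$ be the set of pairs $(x,y)$ for which the functional
$$c_{xy}(\theta)=(\operatorname{ext}_x\theta)(y)+(\operatorname{ext}_y\theta)(x)$$
is outside $\mathcal C_x+\mathcal C_y$. For such a pair, some section extends to both labels and violates $xy$. So $x,y\notin S$, and $xy$ is essential in the complete bipartite graph on $S+x+y$.

For $(x,y)\notin E_S$, write $c_{xy}=\lambda_{xy}+\mu_{xy}$ with $\lambda_{xy}\in\mathcal C_x$ and $\mu_{xy}\in\mathcal C_y$. Define
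$$\hat\theta(x,y)=(\operatorname{ext}_x\theta)(y)+\lambda_{xy}(\theta)=(\operatorname{ext}_y\theta)(x)+\mu_{xy}(\theta).$$
On $E_S$, set $\hat\theta$, $\lambda$ and $\mu$ to zero.

Form a relaxation $(\Theta'',E\cup E_S)$ as follows. Erase $E_S$ from $\Theta'$. Then add all functions $y\mapsto\lambda_{xy}(\theta)$ at each $x\in\Omega_0$, and all functions $x\mapsto\mu_{xy}(\theta)$ at each $y\in\Omega_1$. With $\Sigma=\sum_x\dim\mathcal C_x$, we have $\|\Theta''\|\le\|\Theta'\|+\Sigma$. Every $\hat\theta$ is a global section of $\Theta''$.

To bound $\psi(\Theta'')$, take a fresh $p_0$-sample $X'\cup Y'$. Consider the $\theta\in\Gamma$ that extend to each label of this sample and have $(\operatorname{ext}_x\theta)(y)=0$ on $E_S\cap(X'\times Y')$. They form a subspace of expected codimension at most $p_0\Sigma+p_0^2|E_S|$.

Suppose that $X'$ and $Y'$ pin, and that such a $\theta$ has $\hat\theta=0$ on $X'\times Y'$. For $x\in X'$, the function $\operatorname{ext}_x\theta$ vanishes on $Y'$, so it is zero. Each $\theta_y$ with $y\in S\cap\Omega_1$ then vanishes on $X'$, so it is zero. Since $S\cap\Omega_1$ pins, $\theta=0$. It follows that
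$$\psi(\Theta'')\ge\dim\Gamma-p_0\Sigma-p_0^2|E_S|-\xi .$$
Minimality of $\Phi$, together with $\psi(\Theta')\le\dim\mathcal G$, now gives
$$\dim\Gamma-\dim\mathcal G\le5\ell p_0\Sigma+2p_0^2|E_S|+\xi.\tag{5}$$

*Step 3: decay.* Let $J$ be the complete bipartite graph on all labels, and let $S$ be a $p$-sample with $p\ge2p_0$. It contains two disjoint $p_0$-samples, so Lemma 4.2 applies.

When both sides of $S$ pin, every $\delta_x$ is nonnegative and $\dim\mathcal C_x=\delta_x$ for $x\notin S$. Thus the expectations of $\Sigma$ and $|E_S|$ on this event are at most $-g'(p)+\xi$ and $-g'(p)/p+\xi$. By (5),
$$g(p)-\dim\mathcal G\le-6\ell p_0\,g'(p)+\xi .$$
By (4), $g(p_*)\le\dim\mathcal G+\xi$ at $p_*=8\ell^2p_0=r/(2N)$.

When $S$ pins, $\mathcal G$ embeds in $\Gamma$. Markov's inequality therefore shows that this embedding is onto w.h.p.

The conclusion passes to supersets, because pinning determines a section at each added label. Each side of a $p_*$-sample has at most $r$ elements w.h.p. Extending the sides to uniform $r$-sets finishes the proof. ∎

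### 4.3 Cloning

*Proof of Theorem 4.1.* Take $r$ as in Lemma 4.4, and choose $C_1$ so that $K\ge126r\ell^2$. Then $r\le K\le n$, so the lemma gives a relaxation $(\Theta',E)$. The labels of $s,t$ form a pair in $E$ with probability at most $0.01$. It suffices to show that w.h.p. every $\Theta'$-section of $H$ is the restriction of a global section.

Let $S$ be a $p$-sample of $V(H)$ with $1/2\le p\le1$. Define $g,\delta_u,\beta_{uv}$ for $J=H$. W.h.p. every vertex has at least $2r$ neighbours in $S$, and any $r$ fixed vertices on one side have pinning labels w.h.p. So Lemma 4.2 applies.

Let $T$ be an independent $\tau$-sample, with $\tau=21\ell/K$. For each vertex $u$, independently choose a uniform $r$-set $X_u$ of labels on its side that are not used by $H$. Form $H^+$ from $H[S]$ by adding a *clone* $(u,x)$, with label $x$, for each $u\in T$ and $x\in X_u$. Join it to the neighbours of $u$ in $S$ and to all clones of neighbours of $u$. Different clones may share a label.

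*Every section of $H^+$ is global w.h.p.* By Lemma 4.3, $T$ is a connected dominating set, and so contains an edge. For each edge $uv$, the sets $X_u,X_v$ are independent uniform $r$-sets. By Lemma 4.4, for $u,v\in T$, a section of $H^+$ agrees on their clones with some global section $\gamma_{uv}$.

For two edges meeting at $u$, these global sections agree at the pinning set $X_u$, so they are equal. By connectivity all $\gamma_{uv}$ equal one $\gamma$. Every vertex of $S$ is adjacent to a full pinning set of clones, so it agrees with $\gamma$ too. Hence
$$\mathbb E\,\sigma(H^+)\le\dim\mathcal G+\xi.\tag{6}$$

*Cloning removes few sections.* By (3) and submodularity of rank,
$$\sigma(H[S])-\sigma(H^+)\le\sum_{\text{clones }w}\big(\sigma(H[S])-\sigma(H[S]+w)\big)+b.$$
Here $b$ counts the edges $ww'$ between clones that are essential in $H[S]+w+w'$.

Let $w$ be a clone of $u$. Its term in the sum is the rank of its edges to $S$ modulo the constraints of $H[S]$, minus $\dim\Theta'_{\pi(w)}$. Deleting $u$ from $S$ leaves these edges intact and can only increase the term. Replacing the label of $u$ by that of $w$ gives a uniform injective labelling again. So the term has expectation at most $\mathbb E\delta_u$.

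Similarly, an essential edge between clones of $u$ and $v$ stays essential after $u$ and $v$ are deleted. Its probability of being counted in $b$ is therefore at most $\beta_{uv}$.

The set $T$ is independent of the other choices, and $r\tau\le1/(6\ell)$. By (6) and Lemma 4.2,
$$g(p)-\dim\mathcal G\le r\tau\sum_u\mathbb E\delta_u+(r\tau)^2\sum_{uv}\beta_{uv}+\xi\le-\frac{g'(p)}{2\ell}+\xi .$$
Applying (4) on $[1/2,1]$ gives $\mathbb E\,\sigma(H)\le\dim\mathcal G+\xi$. By pinning, $\mathcal G$ embeds in the sections of $H$ w.h.p. By Markov's inequality, the embedding is onto w.h.p. ∎

## 5 Sketching Graph Parameters: Hardness

To apply Theorem 4.1 we must turn an arbitrary sketch into a system. We do so by adding nearly regular components to the input.

**Lemma 5.1.** Let $H$ be bipartite, with at most $n$ vertices and minimum degree at least $\Delta(\lceil\log_2n\rceil+1)$. Then $H$ has a nonempty subgraph $F$ with maximum degree at most $\Delta$ and at least $\Delta|V(F)|/4$ edges.

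*Proof.* Inside the larger side, take a minimal nonempty set $L$ with at most $|L|$ neighbours. By minimality and Hall's theorem, there is a perfect matching between $L$ and its neighbourhood. Delete this matching and repeat inside $L$.

This produces $\lceil\log_2n\rceil+1$ blocks of $\Delta$ edge-disjoint nonempty matchings, with nested vertex sets. In some block the last matching is at least half as large as the first. Let $F$ be the union of that block. ∎

*Proof of Theorem 1.3.* We may assume that $n$ is large and $k\ge1$. Put $\Delta=\lceil200k/n\rceil$ and $K=\kappa_f(n)-1$. It suffices to derive a contradiction from $K\ge C_1\Delta\log^5n$.

There are an $n$-vertex graph $G$, a $K$-solid subgraph $H$ and a chord $st$ with $f(G)\ne f(G+st)$. Take $F\subseteq H$ from Lemma 5.1. If $f$ is of the maximum type, let $G^*$ be whichever of $G$ and $G+st$ has the smaller value. Otherwise let $G^*=G$.

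*The hard distribution.* Add to $G$ a total of $\lfloor4n/|V(F)|\rfloor$ disjoint copies of $G^*[V(F)]$. Add isolated vertices to reach $8n$ vertices. By decomposability, adding $st$ to this graph still changes $f$.

Place the graph on $[8n]$ by a uniformly random bijection. Give each edge first slot 1 and an independent uniform second slot. Give $st$ the slots $(0,\zeta)$, for a uniform bit $\zeta$, and set all other slots to 0. The value of $f$ determines $\zeta$.

Suppose a $k$-bit sketch finds $\zeta$ with probability at least $0.6$, and fix its randomness by averaging. Let $a_{xy}\in\mathbb F_2^k$ be its column for the second slot of $xy$.

Given the placement, the edges contribute a fixed vector plus a uniform element of the span of their columns. If the column of $st$ lies in this span, the sketch is independent of $\zeta$. We show that this has probability at least $0.98-o(1)$, which is a contradiction.

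*Extracting a system.* Let $\mathcal F$ be the union of the added copies of $F$. It has more than $3n$ vertices, hence at least $100k$ edges. In any placement, at most $k$ of these edges have columns outside the span of the others. So some fixed edge $u_0v_0$ is spanned by the other edges of $\mathcal F$ with probability at least $0.99$.

Generate the placement in stages. First place the vertices of $\mathcal F$ other than $u_0,v_0$. Next choose random disjoint sets $\Omega_0,\Omega_1$ of $2n$ free positions each. Then place $u_0$ and one side of $H$ at random in $\Omega_0$, and $v_0$ and the other side in $\Omega_1$. Finally place the remaining vertices at random. By symmetry the result is uniform.

Condition on the first two stages. Let $U$ be the span of the columns of $\mathcal F-u_0-v_0$. For $x\in\Omega_0$, let $Q_x$ be the span of the columns of the $\mathcal F$-edges at $u_0$, other than $u_0v_0$, when $u_0$ is placed at $x$. Define $Q_y$ for $y\in\Omega_1$ in the same way from $v_0$. These spaces have dimension at most $\Delta$.

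Call $(x,y)$ *split* if $a_{xy}\in U+Q_x+Q_y$. By the choice of $u_0v_0$, the expected fraction of pairs that are not split is at most $0.01$. For each split pair, fix
$$a_{xy}\equiv q_{xy}+q'_{xy}\pmod U,\qquad q_{xy}\in Q_x,\quad q'_{xy}\in Q_y.$$
For the other pairs put $q_{xy}=q'_{xy}=0$. With $\chi$ ranging over the linear functionals on $\mathbb F_2^k$, define
$$\Theta_x=\{y\mapsto\chi(q_{xy})\},\qquad\Theta_y=\{x\mapsto\chi(q'_{xy})\}.$$
This system has dimensions at most $\Delta$, and $H$ receives a uniform injective labelling.

*Conclusion.* Suppose the column of $st$ is not spanned by $U$ and the columns of $H$. Then some $\chi$ vanishes on all of these and equals 1 on the column of $st$. It defines a section of $H$, which violates $st$ if that pair is split. By Theorem 4.1 with $d=\Delta$, the supposition holds with probability at most $0.01+0.01+o(1)$. This proves the bound for sketches.

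*Streaming.* We use Theorems 1.2 and 2.1 of [HLY19], which give the following for an absolute constant $C'$. If a Boolean function on $\mathbb F_2^M$ has a $k$-bit one-pass algorithm with success probability $2/3$ on XOR streams of length up to $C'M^2$, then it has an $O(k)$-bit sketch with success probability $2/3-o(1)$.

Apply this to the indicator that $f$ takes its value for $\zeta=0$. Here $M=O(n^2)$, and the argument above needed only success probability $0.6$. ∎

## 6 Applications and an Example

**Linear equations.** Consider a stream of insertions and deletions of distinct $\mathbb F_2$-equations in $n$ variables, each involving at most $w$ variables. Apply Theorem 1.5 to the augmented coefficient vectors. With $O(nw^6\log^6n)$ bits it recovers an equivalent subsystem, and so decides satisfiability. Likewise, the rank function of a binary matroid of rank $r$ on $M$ elements has a sketch of $O(r\log^6M)$ bits.

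**Odd cycle transversal.** The property that at most $h$ vertices meet all odd cycles is $h$-stable. After deleting at most $h$ vertices, the ends of a surviving chord are still joined by an odd path, so every proper 2-colouring already separates them. Theorem 1.2 decides the property in one pass with $O(nh\log^9n)$ bits.

**Disjoint paths.** The existence of vertex-disjoint paths between $h$ given terminal pairs is $10h$-stable. Take a solution that uses a chord of $H$. Mark the first and last vertex of each path in $H$. Every $10h$-connected graph is $h$-linked [TW05], so the marked pairs can be rejoined disjointly inside $H$. Theorem 1.2 needs no isomorphism invariance, and again gives $O(nh\log^9n)$ bits.

**Example: connectivity is the wrong measure.** Let $f$ be the generic rank of the vectors (2) in dimension $d\ge2$. It is decomposable, and Theorem 1.5 computes it with $nd\operatorname{polylog}n$ bits.

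Join two copies of $K_{d^2,d^2}$ by a matching of $d^2-1$ edges, from the left side of the first to the right side of the second. The result is bipartite and $(d^2-1)$-connected. Some nonzero bilinear form $\Lambda$ vanishes on all the matching pairs. The flex that is zero on the first copy and given by $\Lambda$ on the second violates a chord, so adding that chord changes $f$.

Using vertex connectivity in Definition 1.1 would thus predict about $nd^2$ bits, where about $nd$ suffice.

## 7 Open Problems

1. Is there a similar characterization for simple graphs, or for signed updates?
2. Can Theorem 1.5 be achieved with polynomial-time decoding?
3. Is there a nearly optimal universal sketch for approximation problems? The proof of Theorem 1.3 applies whenever the two padded graphs require different answers. A matching upper bound would also have to capture the statistics obtained by sampling edges.

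## References

- [AGM12] K. J. Ahn, S. Guha, A. McGregor. Analyzing graph structure via linear measurements. SODA 2012.
- [AKLY16] S. Assadi, S. Khanna, Y. Li, G. Yaroslavtsev. Maximum matchings in dynamic graph streams and the simultaneous communication model. SODA 2016.
- [AS23] S. Assadi, V. Shah. Tight bounds for vertex connectivity in dynamic streams. SOSA 2023.
- [CCY26] Y. Chen, Y. Chen, M. Yang. A tight superlinear lower bound on the sketching dimension of weighted spectral sparsification. arXiv:2611.32524.
- [CGK14] K. Censor-Hillel, M. Ghaffari, F. Kuhn. A new perspective on vertex connectivity. arXiv:1304.4553.
- [CKL22] Y. Chen, S. Khanna, H. Li. On weighted graph sparsification by linear sketching. arXiv:2209.07729.
- [Gar24] D. Garamvölgyi. Rigidity and reconstruction in matroids of highly connected graphs. arXiv:2410.23431.
- [GJJV25] D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi. Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
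- [HLY19] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. arXiv:1809.09063.
- [KKT95] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. J. ACM, 1995.
- [KLM23] M. Krivelevich, A. Lew, P. Michaeli. Rigid partitions: from high connectivity to random graphs. Preprint, 2023.
- [KLMMS14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. arXiv:1407.1289.
- [KMSY18] S. Kannan, E. Mossel, S. Sanyal, G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. CCC 2018. See also G. Yaroslavtsev's talk *Linear sketching for functions over Boolean hypercube*.
- [KNN16] G. Kalai, E. Nevo, I. Novik. Bipartite rigidity. Trans. Amer. Math. Soc., 2016.
- [KPS24] S. Khanna, A. Putterman, M. Sudan. Near-optimal size linear sketches for hypergraph cut sparsifiers. FOCS 2024.
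- [LMP+24] D. Lokshtanov, P. Misra, F. Panolan, M. S. Ramanujan, S. Saurabh, M. Zehavi. Meta-theorems for parameterized streaming algorithms. SODA 2024.
- [LNW14] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
- [PRS95] L. Pyber, V. Rödl, E. Szemerédi. Dense graphs without 3-regular subgraphs. J. Combin. Theory Ser. B, 1995.
- [PTT16] I. Penev, S. Thomassé, N. Trotignon. Isolating highly connected induced subgraphs. arXiv:1406.1671.
- [STTW26] Y.-S. Shih, M.-T. Tsai, Y.-C. Tsai, Y.-S. Wu. Space complexity dichotomies for subgraph finding problems in the streaming model. arXiv:2602.08002.
- [TW05] R. Thomas, P. Wollan. An improved linear edge bound for graph linkages. European J. Combin., 2005.
- [Vil25] S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. J. Combin. Theory Ser. B, 2025.
- [YZ19] G. Yaroslavtsev, S. Zhou. Approximate $\mathbb F_2$-sketching of valuation functions. arXiv:1907.00524.
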